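# Exact Finite-Dimensional Dynamic Programming for Generic Smooth Minimax Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax optimal control problems with a compact control set and data that are smooth in the state and in an unknown parameter. The parameter ranges over a compact polyhedron or a compact manifold with corners. No convexity or controllability is assumed. For any such system and an open dense set of terminal costs, we prove that the number of worst-case parameters is bounded uniformly over all controls and over a bounded set of initial states. The problem is then exactly equivalent to a finite-dimensional Mayer problem, and finite-dimensional Hamilton–Jacobi inequalities are necessary and sufficient for global and for strong local optimality. For analytic data on a $d$-dimensional box, a Gaussian perturbation of the cost of size $\sigma$, with a smaller radius of analyticity than the data, leaves $O(\log^d(1/\sigma))$ worst-case parameters with high probability. This order is optimal, and the conclusion can fail if the perturbation has a larger radius.

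**Keywords.** Minimax optimal control; Hamilton–Jacobi equations; verification functions; genericity; semi-infinite optimization.

**2020 Mathematics Subject Classification.** 49K35, 49L20, 90C34, 58K05.

## 1. Introduction

The subject of this paper is the minimax optimal control problem

$$
(P_{t,z})\quad
\begin{cases}
\text{Minimize } J(t,z,u):=\max\limits_{\alpha\in\mathscr A} g(x(T;\alpha),\alpha)\\
\text{over measurable } u:[t,T]\to\Omega,\text{ where, for each }\alpha,\\
\dot x(s;\alpha)=f(s,x(s;\alpha),u(s),\alpha)\quad\text{a.e. } s\in[t,T],\\
x(t;\alpha)=z(\alpha).
\end{cases}
$$

Here $t\in[S,T]$, the state lies in $\mathbb R^n$, and $\mathscr A\subset\mathbb R^d$ is compact. The infimum is denoted by $V(t,z)$. The usual initial conditions are constant functions $z$. A point of $\mathscr A$ at which the maximum is attained is called a *worst-case parameter* of $(t,z,u)$.

Vinter [1] proved a maximum principle for this problem, with a multiplier that is a probability measure on the worst-case parameters. Extensions appear in [2, 3]. These conditions are only necessary. Approximating $\mathscr A$ by finite sets gives convergent schemes [3, 4], which need not be exact at any finite stage.

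For a single system, dynamic programming characterizes optimality without convexity [5, 6, 7]. With an unknown parameter, its natural state is the whole function $x(s;\cdot)$. For averaged costs this leads to a Hamilton–Jacobi–Bellman (HJB) equation in a Hilbert space [8]. Patzi Aquino and Silva [9] proposed a more economical program for the minimax problem: to characterize optimality, and to recover $V$, through a family of *finite-dimensional* verification functions indexed by the parameter.

The simplest version of this program meets an obstruction. Proposition 5.2 of [9] identifies $V$ with the maximum of the value functions of the individual scenarios. Example 5.4 shows that this identity is false. In fact, on an open set of problems, neither a fixed finite set of scenarios nor an average of scenarios has the correct value.

We carry out the program for generic smooth data by making two changes. Each scenario carries finitely many derivatives of the state with respect to the parameter. In addition, the scenarios are chosen by the *minimizing* player. The resulting formula is

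$$
V(t,z)=\min_{\beta\in\mathscr A^N}W(t,j_\beta z,\beta). \tag{1.1}
$$

Here $j_\beta z$ lists the derivatives of $z$ of order at most $r$ at $\beta_1,\dots,\beta_N$, and $W$ is the value function of an explicit finite-dimensional Mayer problem. Under the hypotheses of Section 2 we prove the following.

- For an open dense set of smooth costs, (1.1) holds with finite $N$ and $r$, and all controls have a uniformly bounded number of worst-case parameters (Theorem 3.1).
- For analytic data on a box, perturbed by a less regular analytic Gaussian field of size $\sigma$, one can take $N,r=O(\log^d(1/\sigma))$ with high probability (Theorem 3.2). The bound on the number of worst-case parameters and the exponent in its tail estimate are sharp (Theorem 3.3).
- In both settings, finite-dimensional verification functions characterize global and strong local minimizers (Theorem 5.1).

The closest earlier results concern finite-dimensional families. In semi-infinite programming, the reduction ansatz replaces the index set locally by finitely many moving points [10], and it holds generically at local minimizers [11]. The generic bound on the number of active indices is the dimension of the decision variable [12]. Similarly, Bernard and Contreras [13] showed that, after adding a generic potential, all members of a $k$-dimensional convex family of Lagrangians have at most $k+1$ ergodic minimizing measures. Bounds of this type give no information when the decision variable is a control function. We replace finite dimensionality by boundedness in $C^\infty$ (Proposition 4.2). To our knowledge, both that statement and the exact reduction (1.1) are new.

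Several ideas are borrowed. Combining polynomial approximation with semialgebraic counting is Yomdin's method [14], applied to infinite-dimensional Sard theorems in [15]. Kergin interpolation was used to handle colliding critical points of Gaussian fields in [16, 17]. Our terminal cost is a higher-order version of Piyavskii's envelope [18]. Theorem 3.2 is a smoothed analysis in the sense of [19].

Section 2 contains the hypotheses and defines the reduced problem. The main results are stated in Section 3 and proved in Section 4. Section 5 gives the optimality conditions and the properties of the value function. Section 6 contains closing remarks.

## 2. Notation and Preliminary Results

Let $S<T$ and $Q=[-1,1]^d$. The space $C^m(Q)$ consists of restrictions of $C^m$ functions on $\mathbb R^d$, with norm

$$
\|w\|_m=\max_{0\le j\le m}\ \max_{\alpha\in Q}\frac{|\nabla^jw(\alpha)|}{j!}.
$$

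Here $|\nabla^jw|$ is the Euclidean operator norm of a symmetric multilinear form. Recall that this norm is attained on the diagonal. These norms define the Fréchet space $C^\infty(Q)$, and a subset is *bounded* if it is bounded in each of them. We write $\mathscr P_\ell$ for the polynomials of total degree at most $\ell$, and $\partial^P$ for the proximal subdifferential.

For $k\in\mathbb N_0^d$, put $|k|=\sum k_i$ and let $\mathsf T_k(\alpha)=\prod_i\cos(k_i\arccos\alpha_i)$. These Chebyshev polynomials are orthogonal for the product arcsine probability measure $\mu$ on $Q$. The coefficients of $w=\sum_k\widehat w_k\mathsf T_k$ satisfy

$$
\widehat w_0=\int w\,d\mu,\qquad |\widehat w_k|\le 2^d\int|w|\,d\mu. \tag{2.1}
$$

We use the following hypotheses.

**H1)** $\Omega$ is a nonempty compact subset of a Euclidean space. The map $f:[S,T]\times\mathbb R^n\times\Omega\times Q\to\mathbb R^n$ and its derivatives of all orders in $(x,\alpha)$ are continuous, and $|f|\le C(1+|x|)$ for some $C$.

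**H2)** $g\in C^\infty(\mathbb R^n\times Q)$.

**H3)** $\mathscr A\subset Q$ is a nonempty finite union of sets $\chi([-1,1]^{d'})$, where $0\le d'\le d$ and $\chi$ is a smooth embedding of a neighborhood of that cube into $\mathbb R^d$.

**H4)** The initial states $z$ range over a nonempty bounded set $\mathscr Z\subset C^\infty(Q;\mathbb R^n)$.

After rescaling, H3) covers compact polyhedra and compact embedded manifolds with corners. Running costs can be included by adding a state variable. The data $f,g$ carry the topology of locally uniform convergence of all derivatives in $(x,\alpha)$.

### 2.1. Preliminary results

The *profile* of $(t,z,u)$ is the function $w(\alpha)=g(x(T;\alpha),\alpha)$ on $Q$. Let $\mathscr K$ be the set of all profiles, for $t\in[S,T]$, $z\in\mathscr Z$ and all controls $u$.

**Lemma 2.1.** *Under H1), H2) and H4), the maps $x(s;\cdot)$ form a bounded subset of $C^\infty(Q;\mathbb R^n)$, and $\mathscr K$ is bounded in $C^\infty(Q)$. In each norm $\|\cdot\|_m$, the profile depends continuously on $(f,g)$, uniformly in $(t,z,u)$.*

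*Proof.* Gronwall's inequality bounds $x$. For $|k|\ge1$, the derivative $\partial_\alpha^kx$ solves a linear equation with coefficient $f_x$. Its forcing term is a polynomial in derivatives of $f$ and lower-order derivatives of $x$. Induction on $|k|$ and the chain rule give the bounds. For continuity, apply Gronwall's inequality to the difference of two such systems, on a compact neighborhood of the bounded set just obtained. □

We need two published results. The first is Kergin interpolation; see [20] or [17, Proposition 3.4 and Remark 3.5].

**Proposition 2.2.** *Let $a_1,\dots,a_L\in Q$ be distinct and let $m=2L-1$. For each $e\in C^m(Q)$ there is a polynomial $Ie\in\mathscr P_m$ with the same value and gradient as $e$ at every $a_i$, and*

$$
\|Ie\|_0\le 2(2\sqrt d)^m\|e\|_m. \tag{2.2}
$$

Indeed, list each point twice as $b_0,\dots,b_m$. The interpolant is

$$
Ie(\alpha)=\sum_{j=0}^m\int_{\Sigma_j}\nabla^je\Big(\sum_{i=0}^j\lambda_ib_i\Big)[\alpha-b_0,\dots,\alpha-b_{j-1}]\,d\lambda,
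$$

where the simplex $\Sigma_j$ has mass $1/j!$. This gives (2.2). The constant does not depend on the distances between the points.

The second is Warren's bound [21], in the form that allows zero signs [22].

**Proposition 2.3.** *Let $s\ge\kappa\ge1$ and $\Delta\ge1$. A list of $s$ real polynomials of degree at most $\Delta$ in $\kappa$ variables realizes at most $(8\mathrm e\Delta s/\kappa)^\kappa$ sign vectors in $\{-,0,+\}^s$.*

### 2.2. The reduced problem and its value function

Call a triple $(N,r,M)$ *admissible* if $N,r$ are positive integers, $M>0$, and $\|w\|_{r+1}\le M$ for all $w\in\mathscr K$. For $\beta\in\mathscr A^N$, put

$$
j_\beta z=\big(\partial^kz(\beta_i)\big)_{1\le i\le N,\ |k|\le r}\in Y:=\mathbb R^{nN\binom{r+d}{d}}.
$$

Write $y=(y_1,\dots,y_N)\in Y$, with $y_i=(y_{i,k})_{|k|\le r}$. The chain rule defines a vector field $F$ by

$$
F(s,j_\beta z,u,\beta)=j_\beta\big[f(s,z(\cdot),u,\cdot)\big].
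$$

Thus $y(s)=j_\beta x(s;\cdot)$ solves $\dot y=F(s,y,u,\beta)$. These are the usual sensitivity equations at $N$ parameter values.

When $y=j_\beta z$, the Taylor polynomial of degree $r$ of $g(z(\cdot),\cdot)$ at $\beta_i$ depends only on $(y_i,\beta_i)$. Denote it by $p(\alpha;y_i,\beta_i)$, and define the locally Lipschitz function

$$
G(y,\beta)=\max_{\alpha\in\mathscr A}\ \min_{1\le i\le N}\big\{p(\alpha;y_i,\beta_i)+2M|\alpha-\beta_i|^{r+1}\big\}.
$$

The reduced problem is

$$
(R^\beta_{t,y})\quad
\begin{cases}
\text{Minimize } G(y(T),\beta)\text{ over measurable }u:[t,T]\to\Omega,\\
\dot y(s)=F(s,y(s),u(s),\beta)\ \text{ a.e.},\qquad y(t)=y.
\end{cases}
$$

Let $W(t,y,\beta)$ be its value. As in Lemma 2.1, trajectories starting in a bounded set remain bounded. Hence $W$ is locally Lipschitz in all its variables.

We recall two standard facts; see [6, Chapter 12] and [7, Chapter 4].

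**(D1)** Let $\pi(s,y)$ be locally Lipschitz. The value function $\phi$ for the cost $G+\int_t^T\pi\,ds$ is locally Lipschitz, equals $G$ at time $T$, and satisfies

$$
\xi_0+\min_{u\in\Omega}\xi\cdot F(t,y,u,\beta)+\pi(t,y)=0
\quad\text{for } (\xi_0,\xi)\in\partial^P_{t,y}\phi(t,y,\beta),\ S<t<T. \tag{2.3}
$$

The case $\pi=0$ is the HJB equation for $W$.

**(D2)** Suppose a locally Lipschitz function on a relatively open subset of $[S,T]\times Y$ satisfies $\xi_0+\min_u\xi\cdot F\ge0$ for all its proximal subgradients with $S<t<T$. Then it is nondecreasing along trajectories contained in that set.

By relaxation, neither fact requires convex velocity sets.

Let $w$ be the profile of $(t,z,u)$ and put $d_\beta(\alpha)=\min_i|\alpha-\beta_i|$. The Taylor remainder of $w$ at $\beta_i$ has absolute value at most $M|\alpha-\beta_i|^{r+1}$. Therefore

$$
\max_{\mathscr A}\big(w+Md_\beta^{\,r+1}\big)\le G(j_\beta x(T;\cdot),\beta)\le\max_{\mathscr A}\big(w+3Md_\beta^{\,r+1}\big). \tag{2.4}
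$$

In particular, the reduced cost is never smaller than $J$.

**Definition 2.4.** An admissible triple is *exact* if

$$
J(t,z,u)=\min_{\beta\in\mathscr A^N}G(j_\beta x(T;\cdot),\beta) \tag{2.5}
$$

for all $t\in[S,T]$, all $z\in\mathscr Z$ and all controls $u$.

Taking the infimum over $u$ in (2.5) gives (1.1). The minimum there is attained because $W$ is continuous. By (2.4), any $\beta$ attaining the minimum in (2.5) contains all worst-case parameters.

## 3. The Main Results: Exact Reduction of Problem (P)

We perturb the problem only by replacing $g(x,\alpha)$ with $g(x,\alpha)+h(\alpha)$. This replaces $\mathscr K$ with $\mathscr K+h$. It changes neither the dynamics nor the dependence of the cost on the state.

### 3.1. Case where the data are smooth

**Theorem 3.1.** *Assume H1)–H4). There is an open dense set $\mathscr O\subset C^\infty(Q)$ such that, for each $h\in\mathscr O$, the problem with cost $g+h$ has the following properties.*

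*(i) There is $L<\infty$ such that every $(t,z,u)$ with $z\in\mathscr Z$ has fewer than $L$ worst-case parameters.*

*(ii) There is an exact triple $(N,r,M)$. In particular, (1.1) holds on $[S,T]\times\mathscr Z$.*

*The same $L,N,r,M$ work for all data satisfying H1) and H2) in a neighborhood of $(f,g+h)$. Consequently, for each $f$, properties (i) and (ii) hold on an open dense set of costs in $C^\infty(\mathbb R^n\times Q)$.*

### 3.2. Case where the data are analytic

The quantitative result uses one further hypothesis.

**H5)** $\mathscr A=Q$, and there are $B>0$ and $\rho>1$ such that $|\widehat w_k|\le B\rho^{-|k|}$ for all $w\in\mathscr K$ and all $k$.

Such $B,\rho$ exist if $\mathscr Z$ consists of constants and $f,g$ extend holomorphically in $(x,\alpha)$ to a fixed complex neighborhood of $\mathbb R^n\times Q$, continuously in all variables. In that case Gronwall's inequality extends all profiles, with a common bound, to one product of Bernstein ellipses.

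Let $\zeta_k$ be independent standard normal variables. For $\tau>1$ and $0<\sigma\le1$, define the almost surely analytic function

$$
h_\sigma=\sigma\sum_{k\in\mathbb N_0^d}\tau^{-|k|}\zeta_k\mathsf T_k. \tag{3.1}
$$

We refer to $\rho$ and $\tau$ as the radii of analyticity of the data and of the perturbation.

**Theorem 3.2.** *Assume H1)–H5), and let $1<\tau<\rho$. There are positive constants $c,C,C_*$, depending only on $d,B,\rho,\tau$, with the following property. Let $0<\sigma\le1$ and let $L\ge C\log^d(\mathrm e/\sigma)$ be an integer. With probability at least*

$$
1-\exp(-cL^{1+1/d}),
$$

*the problem with cost $g+h_\sigma$ satisfies:*

*(i) every $(t,z,u)$ with $z\in\mathscr Z$ has fewer than $L$ worst-case parameters;*

*(ii) the triple $(2L,4L,C_*^L)$ is exact.*

*In particular, an exact triple exists almost surely.*

The reduced state in (ii) has dimension $O(nL^{d+1})$. For the smallest permitted $L$, this is polylogarithmic in $1/\sigma$.

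The next theorem shows that (i) cannot be improved, even if one considers only optimal controls.

**Theorem 3.3.** *For every $d\ge1$ and $\rho>1$ there are two scalar problems on $[0,1]$, satisfying H1)–H5) with $B=1$ and $\mathscr Z=\{0\}$, with the following properties. In both, $(P_{0,0})$ has an optimal control for every continuous perturbation $h$.*

*(i) In the first problem there is $C_1=C_1(d,\rho)$ such that, if $\ell\ge1$ is an integer and $\|h\|_0\le\mathrm e^{-C_1\ell}$, every optimal control has at least $\binom{\ell+d}{d}$ worst-case parameters.*

*(ii) In the first problem take $h=h_\sigma$, with any $\tau>1$. With probability tending to one as $\sigma\to0$, every optimal control has at least $c\log^d(1/\sigma)$ worst-case parameters. For all $\sigma\in(0,1]$ and $L\ge1$, every optimal control has at least $L$ of them with probability at least $\exp(-CL^{1+1/d})$. Here $c,C>0$ depend only on $d,\rho,\tau$.*

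*(iii) In the second problem take $h=h_\sigma$, with $\tau>\rho$. With probability tending to one as $\sigma\to0$, every point of $Q$ is a worst-case parameter of every optimal control, and (1.1) fails at $(0,0)$ for every admissible triple. The same conclusions hold for $h=0$.*

## 4. Proofs of Theorems 3.1–3.3

Let $m\ge1$ and $\eta>0$. A set $\mathscr K\subset C^\infty(Q)$ is *$(L,m,\eta)$-stable on $\mathscr A$* if $w+e$ has fewer than $L$ maximizers on $\mathscr A$ whenever

$$
w\in\mathscr K,\qquad e\in C^m(Q),\qquad\|e\|_m\le\eta.
$$

It is *stable* if this holds for some $L,m,\eta$. We show that stability is generic and that it implies exactness.

### 4.1. A finite-dimensional estimate

Call $a\in Q$ *stationary* for $w$ if $\partial_jw(a)=0$ for every coordinate with $|a_j|<1$. Every maximizer on $Q$ is stationary. Let $\mathscr B_L$ be the set of functions in $C^1(Q)$ that have $L$ distinct stationary points with a common value.

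**Lemma 4.1.** *Let $R\ge2L-1$. Give $E=\mathscr P_R$ any inner product, and let $\gamma$ be a standard Gaussian vector in $E$. Let $E_0\subset E$ be a subspace of dimension $D<L$ containing the constants. For $0<\eta\le1\le\Theta$, the event*

$$
|\gamma|_E\le\Theta\quad\text{and}\quad\gamma+q+e\in\mathscr B_L\ \text{ for some } q\in E_0,\ e\in E,\ |e|_E\le\eta \tag{4.1}
$$

*has probability at most $(2R\Theta)^{C_dL}\eta^{L-D}$. The constant $C_d$ depends only on $d$.*

No bound is imposed on $q$, and the stationary points may be arbitrarily close to one another.

*Proof.* Put $\nu=\dim E\le(2R)^d$. Fix the relatively open faces of $Q$ that contain the $L$ points. There are $3^{dL}$ choices. Let $\kappa\le dL$ be the sum of their dimensions. The configurations $a$ of distinct points in these faces form a subset of $\mathbb R^\kappa$.

Let $A_a:E\to\mathbb R^{L+\kappa}$ record the values and the tangential first derivatives at these points. By Proposition 2.2, it is onto. Let $\Pi_a$ be the orthogonal projection onto $(E_0+\ker A_a)^\perp$. Then

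$$
\operatorname{rank}\Pi_a\ge L+\kappa-D. \tag{4.2}
$$

If (4.1) holds with configuration $a$, then $\gamma+q+e$ differs by a constant from an element of $\ker A_a$. Hence $|\Pi_a\gamma|_E\le\eta$.

We now construct a finite net for the projections $\Pi_a$. Work in an orthonormal basis of $E$, and let $\Pi^0$ be the orthogonal projection onto $E_0$. The matrix

$$
H_a=\det(A_aA_a^\top)\Big(\mathrm{Id}-A_a^\top(A_aA_a^\top)^{-1}A_a+\Pi^0\Big)
$$

is positive semidefinite, with range $E_0+\ker A_a$. Its entries are polynomials in $a$ of degree at most $2R\nu$.

Restrict to the configurations for which $H_a$ has a given rank $j$. Write $\det(\lambda\,\mathrm{Id}-H_a)=\lambda^{\nu-j}\chi_a(\lambda)$. Then $\chi_a(0)\ne0$, and the spectral theorem gives

$$
\Pi_a=\chi_a(H_a)/\chi_a(0).
$$

On this set of configurations, the entries of $\Pi_a$ are therefore quotients $p_{il}(a)/p_0(a)$ of polynomials of degree at most $2R\nu^2$.

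Let $n_0=\lceil\nu\Theta/\eta\rceil$. Consider $p_0$ and the polynomials $n_0p_{il}-bp_0$, for integers $|b|\le n_0$. Their number lies between $\kappa$ and $8\nu^3\Theta/\eta$. If $a,a'$ give the same sign vector, corresponding entries of $\Pi_a$ and $\Pi_{a'}$ differ by at most $1/n_0$. Thus $\|\Pi_a-\Pi_{a'}\|\le\eta/\Theta$. By Proposition 2.3, the number of sign vectors is at most

$$
(400R\nu^5\Theta/\eta)^\kappa.
$$

This bound is also valid when $\kappa=0$.

Choose one representative $a'$ for each sign vector that occurs. On the event (4.1), some representative satisfies $|\Pi_{a'}\gamma|_E\le2\eta$. A standard normal variable lies in $[-2\eta,2\eta]$ with probability at most $2\eta$. By (4.2), each representative therefore contributes probability at most $(2\eta)^{L+\kappa-D}$.

Summing over faces, ranks and representatives gives the bound

$$
3^{dL}(\nu+1)\,2^L(800R\nu^5\Theta)^{dL}\eta^{L-D},
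$$

which has the required form. □

### 4.2. Stability is generic

**Proposition 4.2.** *Let $\mathscr A$ satisfy H3), and let $\mathscr K$ be any bounded subset of $C^\infty(Q)$. The set of $h\in C^\infty(Q)$ for which $\mathscr K+h$ is stable on $\mathscr A$ is open and dense.*

*Proof.* Openness follows by halving $\eta$. We prove density in three steps.

*Step 1: a periodic function.* Fix $\ell\ge0$. Put $D=\dim\mathscr P_\ell$, $L=D+1$ and $m=2L-1$, so that $m\ge\ell+1$. Let $\mathscr G$ be the set of $\psi\in C^\infty(Q)$ for which there is $\eta>0$ with

$$
\psi+q+e\notin\mathscr B_L\quad\text{for all }q\in\mathscr P_\ell,\ \|e\|_m\le\eta. \tag{4.3}
$$

This set is open.

Fix $R\ge m$ and apply Lemma 4.1 with $E_0=\mathscr P_\ell$. Let $\eta\to0$ and then $\Theta\to\infty$. It follows that almost every $\psi\in\mathscr P_R$ satisfies (4.3), for some $\eta>0$, when $e$ is restricted to $\mathscr P_R$.

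This restriction can be removed after decreasing $\eta$. Indeed, if $\psi+q+e\in\mathscr B_L$, interpolate $e$ at the $L$ stationary points. Then $\psi+q+Ie\in\mathscr B_L$, and (2.2) bounds $Ie$ independently of those points. Since polynomials are dense in $C^\infty(Q)$, the set $\mathscr G$ is dense.

Now consider the Fréchet space of smooth $4\mathbb Z^d$-periodic functions. For $j\in\{0,1\}^d$, the map $\psi\mapsto\psi(2j+\cdot)|_Q$ is a continuous linear surjection onto $C^\infty(Q)$, hence an open map. The preimages of $\mathscr G$ are therefore open and dense. Choose $\psi$ in their intersection. By periodicity, all the functions $\psi(2j+\cdot)$, $j\in\mathbb Z^d$, satisfy (4.3) with a common $\eta$.

*Step 2: the case $\mathscr A=Q$.* Let $\delta$ be the reciprocal of an odd positive integer, and set

$$
h^\delta(\alpha)=\delta^{\ell+1/2}\psi(\alpha/\delta).
$$

Then $\|h^\delta\|_\ell\to0$ as $\delta\to0$. The cube $Q$ is tiled by $\delta^{-d}$ cubes of the form $\delta(2j+Q)$.

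Let $v=w+e$, with $w\in\mathscr K$ and $\|e\|_m\le1$. These functions are bounded in $C^m(Q)$. Taylor's formula at the center of a tile gives

$$
\delta^{-\ell-1/2}(v+h^\delta)(\delta(2j+a))=\psi(2j+a)+q(a)+\widetilde e(a),\qquad a\in Q,
$$

where $q\in\mathscr P_\ell$ and $\|\widetilde e\|_m\le C\delta^{1/2}$. The constant is independent of $v,j,\delta$.

For small $\delta$, (4.3) shows that $v+h^\delta$ has fewer than $L$ maximizers on each tile. Hence $\mathscr K+h^\delta$ is $(L\delta^{-d},m,1)$-stable on $Q$. The same argument applies to $\mathscr K+h_0$ for any smooth $h_0$. Since $\ell$ was arbitrary, density follows.

*Step 3: general $\mathscr A$.* Let $\chi$ be one of the embeddings in H3), with $d'\ge1$. The map $h\mapsto h\circ\chi$ is a continuous linear surjection onto $C^\infty([-1,1]^{d'})$, by extension through a tubular neighborhood. It is therefore open. By Step 2, the set of $h$ for which $(\mathscr K+h)\circ\chi$ is stable on $[-1,1]^{d'}$ is open and dense.

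Take $h$ in the intersection of these finitely many sets. A maximizer on $\mathscr A$ is a maximizer on any piece containing it, and pieces with $d'=0$ are single points. Since $\|e\circ\chi\|_m\le C_{m,\chi}\|e\|_m$, the set $\mathscr K+h$ is stable on $\mathscr A$. □

### 4.3. Stability implies exactness

**Proposition 4.3.** *Let $\mathscr K$ be $(L,m,\eta)$-stable on $\mathscr A$. Let $r\ge m$ and $M>0$. Choose $\theta\in(0,1]$ and an integer $N$ with*

$$
3M\,48^m\theta^{r+1-m}\le\eta,\qquad N\ge L+(3\sqrt d/\theta)^d. \tag{4.4}
$$

*Then, for each $w\in\mathscr K$, there is $\beta\in\mathscr A^N$ such that*

$$
w(\alpha)+3Md_\beta(\alpha)^{r+1}\le\max_{\mathscr A}w\qquad\text{for all }\alpha\in\mathscr A. \tag{4.5}
$$

*In particular, if $\mathscr K$ is the set of profiles and $(N,r,M)$ is admissible, then this triple is exact.*

*Proof.* Put $w^*=\max_{\mathscr A}w$. For $\varepsilon>0$, define on $\mathscr A$

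$$
\varrho(\alpha)=\Big(\frac{w^*-w(\alpha)}{3M}\Big)^{1/(r+1)},\qquad\varrho_\varepsilon=\varrho+\varepsilon.
$$

Let $\beta_1$ minimize $\varrho_\varepsilon$. Having chosen $\beta_1,\dots,\beta_j$, let $\beta_{j+1}$ minimize $\varrho_\varepsilon$ on the compact set

$$
\{\alpha\in\mathscr A:\ |\alpha-\beta_i|\ge\varrho_\varepsilon(\alpha)\text{ for all }i\le j\}.
$$

Stop when this set is empty. The points are $\varepsilon$-separated, so the process ends. At that stage $d_\beta<\varrho+\varepsilon$ on $\mathscr A$.

The radii $r_i=\varrho_\varepsilon(\beta_i)$ are nondecreasing. Hence $|\beta_i-\beta_j|\ge\max(r_i,r_j)$ for $i\ne j$. Dividing $Q$ into cubes of diameter at most $\theta$ shows that at most $(3\sqrt d/\theta)^d$ indices have $r_i>\theta$.

For each remaining index, define the $C^m$ function

$$
b_i(\alpha)=\big(1-9|\alpha-\beta_i|^2/r_i^2\big)_+^{m+1}.
$$

Its support is the closed ball $B_i$ with center $\beta_i$ and radius $r_i/3$. These balls are pairwise disjoint. For $|a|\le1$ and $|v|=1$, every coefficient of the polynomial $\lambda\mapsto(1-|a+\lambda v|^2)^{m+1}$ has absolute value at most $4^{m+1}$. Thus $\|b_i\|_m\le(48/r_i)^m$.

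Since $w^*-w(\beta_i)\le3Mr_i^{r+1}$, the intermediate value theorem gives $\lambda_i\in[0,3Mr_i^{r+1}]$ with

$$
\max_{\mathscr A\cap B_i}(w+\lambda_ib_i)=w^*.
$$

Put $e=\sum\lambda_ib_i$. Disjointness and (4.4) give $\|e\|_m\le\eta$. The maximum of $w+e$ on $\mathscr A$ is $w^*$, and it is attained in each ball. By stability, fewer than $L$ indices have $r_i\le\theta$.

We have therefore selected at most $N$ points. Repeat points to obtain an element of $\mathscr A^N$, and take a convergent subsequence as $\varepsilon\to0$. Its limit satisfies $d_\beta\le\varrho$, which is (4.5). The last assertion follows from (2.4). □

*Proof of Theorem 3.1.* By Lemma 2.1, Proposition 4.2 applies to the set of profiles. Let $\mathscr O$ be the resulting set. Take $h\in\mathscr O$, with $\mathscr K+h$ being $(L,m,\eta)$-stable, and put

$$
r=m,\qquad M=1+\sup_{w\in\mathscr K}\|w+h\|_{m+1}.
$$

By Lemma 2.1, the profiles of all data near $(f,g+h)$ form an $(L,m,\eta/2)$-stable set and have $\|\cdot\|_{m+1}$ norm at most $M$. This gives (i). Proposition 4.3 gives (ii), with a common $N$. Finally, the set of costs whose profiles form a stable set is open by Lemma 2.1 and dense by Proposition 4.2. □

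### 4.4. Proof of Theorem 3.2

Constants in this proof depend only on $d,B,\rho,\tau$. The constant $C$ in the statement is chosen last. In particular, we may assume that $L$ is large.

On the product of Bernstein ellipses of parameter $\sqrt\tau$, we have $|\mathsf T_k|\le\tau^{|k|/2}$. Cauchy's estimates give $C_0\ge1$ such that

$$
\|\mathsf T_k\|_j\le C_0^{\,j}\tau^{|k|/2}\qquad\text{for all }j,k. \tag{4.6}
$$

Put $m=2L-1$ and $R=C_2L$, where the integer $C_2\ge2$ is chosen below. Give $E=\mathscr P_R$ the inner product for which the polynomials $\sigma\tau^{-|k|}\mathsf T_k$, $|k|\le R$, are orthonormal. The truncation $\gamma$ of (3.1) to degree $R$ is then a standard Gaussian vector. Let

$$
\ell=\lfloor(L/2)^{1/d}\rfloor-1,\qquad E_0=\mathscr P_\ell.
$$

Then $\dim E_0\le L/2$.

Let $\mathscr E$ be the event that $|\zeta_k|\le L+|k|$ for every $k$. Its complement has probability $O(\mathrm e^{-L^2/2})$. On $\mathscr E$, we have $|\gamma|_E\le\Theta:=2R(R+1)^d$.

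For $w\in\mathscr K$ and $e\in C^m(Q)$, write

$$
w+h_\sigma+e=\gamma+q+e_1+e_2.
$$

Here $q$ is the part of the Chebyshev series of $w$ with $|k|\le\ell$, and $e_1$ is the part with $\ell<|k|\le R$. The term $e_2$ is the sum of $e$ and the parts of $w$ and $h_\sigma$ with $|k|>R$.

*The term $e_1$.* Since $\tau<\rho$, there are $C'$ and $c_1\in(0,1]$ with

$$
|e_1|_E\le\frac B\sigma\sum_{|k|>\ell}(\tau/\rho)^{|k|}\le\frac{C'}\sigma\exp(-3c_1L^{1/d}).
$$

Set $\eta=\exp(-c_1L^{1/d})$. For $C$ large, the assumption on $L$ gives

$$
\sigma\ge\eta\ge\mathrm e^{-L},\qquad |e_1|_E\le\eta/2. \tag{4.7}
$$

*The term $e_2$.* By (2.1), (2.2) and (4.7), interpolation at any $L$ distinct points satisfies

$$
|Ie_2|_E\le\sigma^{-1}\tau^m(m+1)^d\,2^{d+1}(2\sqrt d)^m\|e_2\|_m\le\mathrm e^{C_3L}\|e_2\|_m,
$$

where $C_3$ does not depend on $C_2$. Put $C_4=C_3+3$. On $\mathscr E$, (4.6) gives

$$
\|e_2-e\|_m\le C_0^{2L}\sum_{|k|>C_2L}(B+2|k|)\tau^{-|k|/2}.
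$$

Choose $C_2$ so that the right side is at most $\mathrm e^{-C_4L}$. If $\|e\|_m\le\mathrm e^{-C_4L}$, then

$$
|Ie_2|_E\le2\mathrm e^{-3L}\le\eta/2. \tag{4.8}
$$

*Stability.* Suppose that $\mathscr E$ occurs and that $\mathscr K+h_\sigma$ is not $(L,m,\mathrm e^{-C_4L})$-stable. Then some $w+h_\sigma+e$, with $\|e\|_m\le\mathrm e^{-C_4L}$, has at least $L$ maximizers. Interpolating $e_2$ at $L$ of them gives

$$
\gamma+q+(e_1+Ie_2)\in\mathscr B_L.
$$

By (4.7) and (4.8), the event (4.1) occurs. By Lemma 4.1, both $\mathscr E$ and stability therefore hold outside an event of probability at most

$$
O(\mathrm e^{-L^2/2})+(2R\Theta)^{C_dL}\eta^{L/2}
=O(\mathrm e^{-L^2/2})+\exp\Big(O(L\log L)-\tfrac{c_1}2L^{1+1/d}\Big).
$$

For large $L$, this is at most $\exp(-cL^{1+1/d})$. This proves (i).

*Exactness.* Put $r=4L$. On $\mathscr E$, (4.6) gives a constant $C_*\ge1$ with $\|w+h_\sigma\|_{r+1}\le C_*^L=:M$ for all $w\in\mathscr K$. The number

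$$
\theta=(48^2C_*\mathrm e^{C_4})^{-1/2}
$$

is independent of $L$ and satisfies $3M\,48^m\theta^{r+1-m}\le\mathrm e^{-C_4L}$. For large $L$, we also have $2L\ge L+(3\sqrt d/\theta)^d$. Proposition 4.3 proves (ii). Letting $L\to\infty$ gives the almost sure assertion. □

### 4.5. Proof of Theorem 3.3

Assign distinct positive integers $j_k$ to the multi-indices $k\ne0$. The functions $v_k(s)=\sqrt2\cos(\pi j_ks)$ are orthonormal in $L^2(0,1)$. Take $\Omega=[-1,1]$, $g(x,\alpha)=x$, and

$$
f(s,x,u,\alpha)=u\sum_{k\ne0}\rho^{-|k|}v_k(s)\mathsf T_k(\alpha)+\lambda u^2.
$$

The first problem has $\lambda=1$ and the second has $\lambda=0$. Both satisfy H1)–H5) with $B=1$. For $(t,z)=(0,0)$, the unperturbed profile is

$$
w_u=\lambda\|u\|_{L^2}^2+\sum_{k\ne0}\rho^{-|k|}\langle u,v_k\rangle\mathsf T_k.
$$

The functional $u\mapsto\max_Q(w_u+h)$ is convex and continuous on $L^2$. The set of controls is weakly compact, so a minimizer exists.

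*(i)* Let $\lambda=1$ and $\|h\|_0\le\varepsilon$. Let $\bar u$ be optimal, with set of worst-case parameters $Z$. Comparison with $u=0$ gives

$$
\|\bar u\|_{L^2}^2-\varepsilon\le\int(w_{\bar u}+h)\,d\mu\le\varepsilon.
$$

Hence $\|\bar u\|_{L^2}\le\sqrt{2\varepsilon}$.

Suppose that $\#Z<\dim\mathscr P_\ell=\binom{\ell+d}{d}$. There is $q\in\mathscr P_\ell$ vanishing on $Z$, with $\int q^2d\mu=1$. By (2.1),

$$
q^2-1=\sum_{0<|k|\le2\ell}a_k\mathsf T_k,\qquad|a_k|\le2^d.
$$

Define

$$
\theta=\big(2^{d+1}(2\ell+1)^d\rho^{2\ell}\big)^{-1},\qquad u_1=\theta\sum_{0<|k|\le2\ell}\rho^{|k|}a_kv_k.
$$

Then $|u_1|\le1$. The derivative of the profile at $\bar u$ in the direction $u_1-\bar u$ is

$$
\theta(q^2-1)-\sum_{k\ne0}\rho^{-|k|}\langle\bar u,v_k\rangle\mathsf T_k+2\langle\bar u,u_1-\bar u\rangle.
$$

On $Z$, this is at most $-\theta+C(d,\rho)\sqrt\varepsilon$. That number is negative for $\varepsilon=\mathrm e^{-C_1\ell}$, provided $C_1$ is large.

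The derivative is then uniformly negative on a neighborhood of $Z$. Outside that neighborhood, $w_{\bar u}+h$ is bounded away from its maximum. A small step toward $u_1$ therefore lowers the maximum, contradicting optimality.

*(ii)* Since $\mathbb E\|h_\sigma\|_0=O(\sigma)$, we have $\|h_\sigma\|_0\le\sqrt\sigma$ with probability tending to one. The first assertion follows from (i).

For the second, take $\ell=\lceil(d!L)^{1/d}\rceil$ and $\varepsilon=\mathrm e^{-C_1\ell}$. Then $\binom{\ell+d}{d}\ge L$. For a large constant $C_5$, Markov's inequality gives

$$
\mathbb P\Big(\sum_{|k|>C_5\ell}\tau^{-|k|}|\zeta_k|\le\varepsilon/2\Big)\ge\frac12.
$$

Require each of the remaining $O(\ell^d)$ variables to have absolute value at most $\varepsilon/(2\sum_k\tau^{-|k|})$. Each requirement has probability at least a constant times $\varepsilon$. By independence, $\|h_\sigma\|_0\le\varepsilon$ with probability at least $\exp(-O(\ell^{d+1}))$. Now apply (i).

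*(iii)* Let $\lambda=0$. The condition

$$
\sqrt2\sum_{k\ne0}\rho^{|k|}|\widehat h_k|\le1
$$

holds for $h=0$. If $\tau>\rho$, it holds for $h=h_\sigma$ with probability tending to one. Under this condition, $u=-\sum_{k\ne0}\rho^{|k|}\widehat h_kv_k$ is a control and $w_u+h\equiv\widehat h_0$.

Every control satisfies $\int(w_u+h)\,d\mu=\widehat h_0$. Thus $V(0,0)=\widehat h_0$. Since $\mu$ has full support, $w_u+h$ is constant for every optimal control. Finally, (2.4) gives, for any admissible triple,

$$
\min_\beta W(0,0,\beta)\ge\widehat h_0+M\min_{\beta\in Q^N}\int d_\beta^{\,r+1}d\mu>\widehat h_0.
$$

Hence (1.1) fails. □

## 5. Optimality Conditions for Problem (P) and the Value Function

Throughout this section we assume H1)–H4).

### 5.1. Necessary and sufficient optimality conditions

Fix $z\in\mathscr Z$ and a process $(\bar u,\bar x)$ for $(P_{S,z})$. Write $J(u)=J(S,z,u)$. The process is a *strong local minimizer* if $J(u)\ge J(\bar u)$ whenever

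$$
\|x-\bar x\|:=\max_{s\in[S,T],\ \alpha\in\mathscr A}|x(s;\alpha)-\bar x(s;\alpha)|
$$

is sufficiently small.

Let $\mathscr T\subset[S,T]\times Y$ be relatively open and contain all the points $(S,j_\beta z)$. A *verification family on $\mathscr T$* consists of locally Lipschitz functions $\phi(\cdot,\cdot,\beta):\mathscr T\to\mathbb R$, $\beta\in\mathscr A^N$, such that

$$
\xi_0+\min_{u\in\Omega}\xi\cdot F(t,y,u,\beta)\ge0
\quad\text{for }(\xi_0,\xi)\in\partial^P_{t,y}\phi(t,y,\beta),\ S<t<T, \tag{5.1}
$$

$$
\phi(T,y,\beta)\le G(y,\beta)\quad\text{for }(T,y)\in\mathscr T, \tag{5.2}
$$

$$
\phi(S,j_\beta z,\beta)\ge J(\bar u). \tag{5.3}
$$

For local optimality, we append fixed nodes $a_1,\dots,a_q\in\mathscr A$ to every $\beta$, and form $Y,j_\beta,F,G$ with all $N+q$ nodes. Adding nodes cannot increase $G$ along a process, so (2.4) shows that exactness is preserved. Define the tube

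$$
\mathscr T_\varepsilon=\{(t,y):\ |y_{N+i,0}-\bar x(t;a_i)|<\varepsilon\text{ for }1\le i\le q\}.
$$

**Theorem 5.1.** *Let $(N,r,M)$ be an exact triple, as provided by Theorem 3.1 or 3.2.*

*(i) The process $(\bar u,\bar x)$ is a global minimizer if and only if there is a verification family on $[S,T]\times Y$.*

*(ii) It is a strong local minimizer if and only if there is a verification family on $\mathscr T_\varepsilon$, for some $\varepsilon>0$ and some finite list of fixed nodes.*

*Proof. Sufficiency.* Let $(u,x)$ be any process. In case (ii), assume that $\|x-\bar x\|<\varepsilon$. Choose $\beta$ attaining the minimum in (2.5) for this process. The trajectory $y(s)=j_\beta x(s;\cdot)$ stays in the domain of $\phi$. By (5.1)–(5.3) and (D2),

$$
J(\bar u)\le\phi(S,y(S),\beta)\le\phi(T,y(T),\beta)\le G(y(T),\beta)=J(u).
$$

*Necessity in (i).* Take $\phi=W$. Conditions (5.1) and (5.2) follow from (D1). Condition (5.3) follows from (2.4) and the optimality of $\bar u$.

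*Necessity in (ii).* We penalize departure from the tube, as in the theory for a single system [5, 6]. Choose $\varepsilon>0$ such that $J(u)\ge J(\bar u)$ whenever $\|x-\bar x\|\le4\varepsilon$. By Lemma 2.1 and H1), the differences $x-\bar x$ have a common Lipschitz constant $\lambda>0$ in $s$ and in $\alpha$. Let $a_1,\dots,a_q$ be an $(\varepsilon/\lambda)$-net in $\mathscr A$, and put

$$
\pi(s,y)=\max_{1\le i\le q}\big(|y_{N+i,0}-\bar x(s;a_i)|-\varepsilon\big)_+.
$$

If $\|x-\bar x\|>4\varepsilon$, the difference exceeds $3\varepsilon$ at some fixed node and some time. It is then at least $2\varepsilon$ at that node on an interval of length $\delta=\min\{\varepsilon/\lambda,(T-S)/2\}$. Hence $\int_S^T\pi\,ds\ge\varepsilon\delta$.

Choose $\kappa\ge0$ with $\kappa\varepsilon\delta\ge J(\bar u)-V(S,z)$. For every control and every $\beta$, we obtain

$$
G(y(T),\beta)+\kappa\int_S^T\pi\,ds\ \ge\ J(u)+\kappa\int_S^T\pi\,ds\ \ge\ J(\bar u).
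$$

Let $\phi$ be the value function for this penalized cost. The last display gives (5.3). Since $\pi=0$ on $\mathscr T_\varepsilon$, (D1) gives (5.1) and (5.2). □

### 5.2. The value function

The next proposition shows that the scenarios need to be chosen only once, at the initial time.

**Proposition 5.2.** *Let $(N,r,M)$ be exact and let $z\in\mathscr Z$.*

*(i) Along every process for $(P_{t,z})$,*

$$
V(s,x(s;\cdot))=\min_{\beta\in\mathscr A^N}W(s,j_\beta x(s;\cdot),\beta),\qquad t\le s\le T.
$$

*(ii) A control $\bar u$ solves $(P_{t,z})$ if and only if it solves $(R^\beta_{t,j_\beta z})$ for some $\beta$ attaining the minimum in (1.1). For such $\beta$, we have $W(s,j_\beta\bar x(s;\cdot),\beta)=V(t,z)$ for all $s\in[t,T]$.*

*Proof.* By concatenation of controls, every profile obtained from $(s,x(s;\cdot))$ belongs to $\mathscr K$. Apply (2.5) and take the infimum over continuations to obtain (i).

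Suppose that $\bar u$ is optimal, and choose $\beta$ attaining the minimum in (2.5). Along the reduced trajectory, $W$ is nondecreasing. It starts at a value at least $V(t,z)$ and ends at $J(t,z,\bar u)=V(t,z)$. It is therefore constant, so $\beta$ is minimizing and $\bar u$ solves the reduced problem.

Conversely, suppose that $\beta$ is minimizing and $\bar u$ solves the reduced problem. Then $W$ is constant along its trajectory, and (2.4) gives $J(t,z,\bar u)\le W(t,j_\beta z,\beta)=V(t,z)$. □

Under convexity, the derivatives can be discarded and there is a finitely supported least favorable distribution.

**Corollary 5.3.** *Suppose that $\Omega$ is convex, $f$ is affine in $(x,u)$, and $g$ is convex in $x$. If conclusion (i) of Theorem 3.1 or 3.2 holds for this cost, then, for $z\in\mathscr Z$,*

$$
V(t,z)=\max_\Lambda\ \inf_u\int_{\mathscr A}g(x(T;\alpha),\alpha)\,\Lambda(d\alpha),
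$$

*where $\Lambda$ ranges over probability measures supported on fewer than $L$ points.*

*Proof.* The profile $w_u$ is pointwise convex in $u$, and weak compactness gives an optimal control $\bar u$. Let $Z$ be its set of worst-case parameters. If $\max_Zw_u<V(t,z)$ for some $u$, a small step from $\bar u$ toward $u$ lowers the maximum over $\mathscr A$. This is impossible.

The convex set $\{b\in\mathbb R^Z:b\ge w_u|_Z\text{ for some }u\}$ is therefore disjoint from the open orthant $\{b:b_\alpha<V(t,z)\text{ for all }\alpha\in Z\}$. Separation gives a probability measure $\Lambda$ on $Z$ with $\int w_u\,d\Lambda\ge V(t,z)$ for all $u$. The opposite inequality for the infimum holds for every probability measure. □

Without convexity, this conclusion fails on an open set of costs.

**Example 5.4.** Take $[S,T]=[0,1]$, $\dot x=u$, $x(0)=0$ and $\Omega=\mathscr A=[-1,1]$, with

$$
g_0(x,\alpha)=x^2-2(\alpha-x)^2.
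$$

The terminal state ranges over $[-1,1]$, and

$$
V(0,0)=\min_x\max_\alpha g_0=0,\qquad\max_\alpha\min_xg_0=-1.
$$

The cost can be made globally Lipschitz by modifying it for $|x|>1$. Thus [9, Proposition 5.2] does not hold as stated.

Now let $g$ be sufficiently close to $g_0$ in $C^2([-1,1]^2)$. An optimal terminal state $x^*$ is close to $0$. It has a unique worst-case parameter $\alpha^*$, because $g_{\alpha\alpha}<0$. Danskin's formula gives $g_x(x^*,\alpha^*)=0$. Since $g_{xx}<0$,

$$
g(x,\alpha^*)<V(0,0)\quad(x\ne x^*),\qquad g(x^*,\alpha)<V(0,0)\quad(\alpha\ne\alpha^*).
$$

For any finite nonempty $Z\subset\mathscr A$, a point $x\ne x^*$ close enough to $x^*$ therefore satisfies $\max_Zg(x,\cdot)<V(0,0)$. Likewise, $\min_x\int g(x,\cdot)\,d\Lambda<V(0,0)$ for every probability measure $\Lambda$: use $x=x^*$ if $\Lambda\ne\delta_{\alpha^*}$, and any other $x$ if $\Lambda=\delta_{\alpha^*}$.

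## 6. Closing Remarks and Future Perspectives

Under H1)–H4), a generic minimax control problem has an exact description by a finite-dimensional HJB equation, although its parameter set may be uncountable and its control space is infinite-dimensional. In the same setting, the measure in the minimax maximum principle of [1] is a finite sum of Dirac masses, because it is carried by the worst-case parameters.

The reduction is structural, and we make no claim about its computational cost. The function $G$ still involves a static maximization over $\mathscr A$. In the smooth case, $N$ and $r$ depend on the data and are not given explicitly. The sufficiency part of Theorem 5.1 requires an exact triple, and Theorem 3.3(iii) shows that nongeneric problems may have none.

We leave three questions open.

- The order $\log^d(1/\sigma)$ is sharp for the number of worst-case parameters. Can the dimension of an exact reduced state be lowered to the same order?
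- Does Theorem 3.2 have a counterpart at the critical radius $\tau=\rho$?
- Propositions 4.2 and 4.3 apply to any bounded family of smooth profiles. What verification theorems do they yield for partial or stochastic differential equations with an uncertain parameter?
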